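# The Price of Ergodicity in Mean Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ergodic mean field control problem of Carmona and Laurière, a feedback is admissible only if it makes the McKean–Vlasov dynamics ergodic. We ask what this requirement costs. We answer for the noisy Kuramoto model on $\mathbb T^d$, with coupling $K$ and a penalty on synchrony, for which the stationary optimality system has value zero.

The true value is positive as soon as $K$ is supercritical, and it grows like $dK$. This order is attained by an irreversible feedback. Admissible gradient feedbacks leave the population synchronized, whatever energy they spend.

We also show that memory helps. If each agent may filter its own past, the least cost of making the uniform distribution globally attracting is asymptotic to $dK/12$. Without memory it is at least $d(K-1)^2/24$. The constant $1/12$ comes from a sharp trace inequality whose extremal is a Bessel kernel.

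## 1. Introduction

This paper concerns the admissibility condition of ergodic mean field control. Carmona and Laurière [4] minimize a long-run cost over the stationary feedbacks $\alpha_t=\phi(X_t)$ for which the McKean–Vlasov dynamics converges to a unique invariant measure. They derive optimality conditions from the stationary Fokker–Planck equation alone. For their first algorithm they take a drift independent of the law, observe that the optimal dynamics is a gradient diffusion, and optimize over Gibbs measures. They also mention controls that depend on the past, implemented by recurrent networks.

On the torus, if the drift does not depend on the law, every continuous feedback is admissible. Otherwise the best stationary solution may be unstable. Since the feedback sees neither the time nor the population, the planner must then pay permanently to correct deviations that never occur at equilibrium. How large is this payment? Are gradient feedbacks still sufficient, and does remembering the past help?

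We study these questions for the noisy Kuramoto model, with a penalty of weight $\Gamma$ on synchrony. For $K<1$ the uncontrolled dynamics converges to the uniform distribution [6], and the value is zero. For $K>1$ and $\Gamma\ge K/2$, Theorems 1 and 2 give the following picture, with asymptotics taken as $K\to\infty$.

| Controls | Least cost |
|---|---|
| all stationary solutions, stable or not | $0$ |
| admissible feedbacks | of order $dK$; at least $(1-o(1))K/8$ if $d=1$ |
| admissible gradient feedbacks | at least $\Gamma d(1-1/K)$ |
| admissible feedbacks with uniform law | at least $d(K-1)^2/24$ |
| admissible controls with memory and uniform law | $(1+o(1))\,dK/12$ |

The closest work is that of Kalise, Moschen and Pavliotis [9, 10], who stabilize unstable equilibria of McKean–Vlasov equations, including this one, locally. Their feedback observes the law and vanishes at equilibrium, so it has no long-run cost. The controls in the linear-quadratic ergodic theory of [2] may also use the law. Time-dependent controls can push the long-run value below the stationary one [3], whereas our gap has the opposite sign. When time dependence is allowed, Markovian controls suffice under convexity assumptions [12]. Strong mixing flows are known to suppress aggregation [11]. We know of no earlier estimate of the cost of admissibility.

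Several of our tools are classical. The characteristic equation of Section 3 extends that of Strogatz and Mirollo [16]. It leads to a problem of $H^2$-optimization with stable controllers, a subject studied by Ganesh and Pearson [5]. We solve our instance by a trace formula in the manner of Zakharov–Faddeev [17] and Laptev–Weidl [13]. The feedback we construct is a ratchet [15], and we analyze it with a two-point maximum principle as in [1].

Section 2 sets up the problem and states the results. Section 3 proves the lower bounds. Sections 4 and 5 construct globally stabilizing controls, without and with memory.

## 2. Ergodic Control of the Kuramoto Dynamics

### 2.1. Dynamics and Costs

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and set
$$\mathbf e(x)=(\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d)^\top,\qquad m(\mu)=\int\mathbf e\,d\mu .$$
Then $\Delta\mathbf e=-\mathbf e$, and the Jacobian satisfies $D\mathbf e^\top D\mathbf e=I_d$. The state solves
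$$dX_t=\bigl(\alpha_t+K\,D\mathbf e(X_t)^\top m_t\bigr)dt+dW_t,\qquad m_t=\mathbb E\,\mathbf e(X_t). \tag{1}$$
The $i$-th component of the interaction is $K\int\sin(y_i-x_i)\,\mu_t(dy)$, where $\mu_t$ is the law of $X_t$. The running cost is
$$f(x,\mu,\alpha)=\tfrac12|\alpha|^2+\Gamma\int\sum_{i=1}^d\cos(x_i-y_i)\,\mu(dy).$$
In a stationary regime where $X_t$ has law $\nu$, the ergodic cost is therefore
$$J=\tfrac12\,\mathbb E|\alpha_t|^2+\Gamma\,|m(\nu)|^2 .$$
Over all stationary solutions the minimum is zero, attained by $\alpha=0$ and the uniform distribution.

### 2.2. Admissible Controls

As in [4], a *feedback* $\alpha_t=\phi(X_t)$ is *admissible* if $\phi$ is continuous, (1) has a unique invariant measure $\nu$, and $\mu_t\to\nu$ for every initial law.

A *control with memory* has the form
$$\alpha_t=\phi(X_t,Y_t),\qquad dY_t=b(X_t,Y_t)\,dt+\sigma_1\,dX_t+\sigma_2\,dW'_t .$$
Here $Y$ takes values in a Euclidean space of any dimension, $\phi$ and $b$ are Lipschitz, $\sigma_1,\sigma_2$ are constant matrices, and $W'$ is a private Brownian motion independent of $W$. The control is *admissible* if $(X,Y)$ has an invariant law with finite second moment, to which the law of $(X_t,Y_t)$ converges weakly, uniformly over tight sets of initial laws. We write $\nu$ for its $X$-marginal.

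### 2.3. The Price of Admissibility

From now on $K>1$ and $\Gamma\ge K/2$. We set
$$p_K=\frac{d\,(K-1)^3}{12K^2}.$$

**Theorem 1.** *Let $V$ be the infimum of $J$ over admissible feedbacks.*

1. *We have $p_K/2\le V\le CdK$ with a universal constant $C$. The upper bound is achieved by a smooth feedback with $m(\nu)=0$.*
2. *Every admissible feedback $\phi=\nabla p$, with $p\in C^1(\mathbb T^d)$, has $|m(\nu)|^2\ge d(1-1/K)$.*
3. *Every admissible feedback with uniform $\nu$ has $J\ge d(K-1)^2/24$.*
4. *If $d=1$, then $\liminf_{K\to\infty}V/K\ge1/8$.*

**Theorem 2.** *Every admissible control of either kind satisfies*
$$J\ge\frac{p_K}{1+q},\qquad q=\max_k q_k,\quad q_k=\Bigl|\int e^{2\mathrm i x_k}\,\nu(dx)\Bigr| . \tag{2}$$
*Conversely, as $K\to\infty$ there are admissible controls with memory, with uniform $\nu$, such that $J\le(1+o(1))\,dK/12$. Hence the least cost of making the uniform distribution ergodic with memory is $(1+o(1))\,dK/12$.*

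**Remark 3.** On the circle, memory thus lowers the value by a factor of at least $3/2$ asymptotically. The constant $1/12$ also gives the value of an unconstrained problem. Add $\Gamma\int\sum_i\cos2(x_i-y_i)\,\mu(dy)$ to $f$, fix $d$, and let $K$ and $\Gamma/K$ tend to infinity. A cost $O(K)$ then forces $q\to0$, so the value with memory is asymptotic to $dK/12$.

## 3. Lower Bounds

We write $\hat k(z)=\int_0^\infty e^{-zt}k(t)\,dt$, and $|\cdot|$ for the Euclidean and Frobenius norms. We use two classical results.

* **Paley–Wiener** [7, Chapter 2]. If $k\in L^1(\mathbb R_+;\mathbb R^{n\times n})$ and $\det(I-\hat k)\ne0$ on $\{\operatorname{Re}z\ge0\}$, then $\delta_0I-k$ has a convolution inverse $\delta_0I+r$ with $r\in L^1(\mathbb R_+)$.
* **Backward uniqueness** [14]. If $u\in H^1(0,T;L^2(\mathbb T^d))\cap L^2(0,T;H^2(\mathbb T^d))$ satisfies $\|\partial_tu+\frac12\Delta u\|_{L^2}\le C\|u\|_{H^1}$ and $u(0)=0$, then $u=0$.

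### 3.1. The Linear Response

Fix an admissible control and run its stationary solution for $t\in\mathbb R$. Let $m_*=m(\nu)$, and let $\beta_t=\alpha_t+KD\mathbf e(X_t)^\top m_*$ be the total drift. Itô's formula gives
$$d\mathbf e(X_t)=\bigl(D\mathbf e(X_t)\beta_t-\tfrac12\mathbf e(X_t)\bigr)dt+D\mathbf e(X_t)\,dW_t . \tag{3}$$
Thus $\mathbb E[D\mathbf e\,\beta]=m_*/2$. Expanding the square gives $\mathbb E|\alpha|^2\ge\mathbb E|\beta|^2-K|m_*|^2$. Since $\Gamma\ge K/2$,
$$J\ge\tfrac12\mathbb E|\beta|^2 . \tag{4}$$

The matrix $A=\mathbb E[D\mathbf e\,D\mathbf e^\top]$ is block diagonal, with eigenvalues $(1\pm q_k)/2$. It is invertible, because $\nu$ has a density by Girsanov's theorem. For deterministic square integrable $h$ with values in $\mathbb R^{2d}$, put
$$N_t(h)=\int_{-\infty}^th_s\cdot D\mathbf e(X_s)\,dW_s,\qquad\text{so that}\qquad \mathbb E N_t(h)^2=\int_{-\infty}^th_s\cdot Ah_s\,ds .$$
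By the Riesz theorem and stationarity, there are matrix kernels $R,S\in L^2(\mathbb R_+)$ with
$$\mathbb E[\mathbf e(X_t)N_t(h)]=(R*h)_t,\qquad \mathbb E[D\mathbf e(X_t)\beta_t\,N_t(h)]=(S*h)_t .$$
Taking $h_{t-s}=A^{-1}S(s)^\top v$ and applying Cauchy–Schwarz, we get
$$\int_0^\infty SA^{-1}S^\top dt\preceq\mathbb E\bigl[(D\mathbf e\,\beta)(D\mathbf e\,\beta)^\top\bigr]. \tag{5}$$
Taking $h_s=e^{zs}v$ and differentiating $\mathbb E[\mathbf e(X_t)N_t(h)]$ with (3), we get
$$(z+\tfrac12)\hat R(z)=A+\hat S(z),\qquad \operatorname{Re}z>0. \tag{6}$$

For a feedback, let $L=\frac12\Delta+\beta\cdot\nabla$. The same computation applied to $(z-L)^{-1}u$ shows that, for a continuous function $u$ and a continuous vector field $b$,
$$\mathbb E\Bigl[u(X_0)\int_{-\infty}^0e^{zs}\,b(X_s)\cdot dW_s\Bigr]=\int b\cdot\nabla(z-L)^{-1}u\,d\nu . \tag{7}$$

**Proposition 4.** *For every admissible control, $\det(I-K\hat R(z))\ne0$ when $\operatorname{Re}z>0$.*

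*Proof.* Suppose there is a zero. Since $\hat R$ vanishes at infinity in each half-plane $\operatorname{Re}z\ge\delta>0$, there is a zero $z_0$ with maximal real part $\lambda>0$. Choose $v=K\hat R(z_0)v$ with $\operatorname{Re}v\ne0$.

**Controls with memory.** We construct a solution that leaves the equilibrium at $t=-\infty$. Let $Z_t(h)$ be the stochastic exponential of $KN_t(h)$, and let $\|h\|_t$ be the norm in $L^2(-\infty,t)$. Set
$$Q_t(h)=\mathbb E\bigl[\mathbf e(X_t)\bigl(Z_t(h)-1-KN_t(h)\bigr)\bigr].$$
For $h,\tilde h$ in the unit ball, Itô's isometry and Gronwall's lemma give $\|Z_t(h)-Z_t(\tilde h)\|_{L^2}\le C\|h-\tilde h\|_t$. Since $Z-1-KN=K\int(Z-1)\,dN$, it follows that
$$|Q_t(h)-Q_t(\tilde h)|\le C\bigl(\|h\|_t+\|\tilde h\|_t\bigr)\|h-\tilde h\|_t .$$

Consider the continuous functions on $(-\infty,0]$ with finite norm $\sup_te^{-2\lambda t}|k_t|$. The operator $k\mapsto k-KR*k$ is invertible on this space, by Paley–Wiener applied to $Ke^{-2\lambda t}R$. The function $h^0_t=\operatorname{Re}(e^{z_0t}v)$ satisfies $h^0=KR*h^0$. For small $\epsilon$, the contraction principle therefore gives $k$ of norm $O(\epsilon^2)$ such that $h=\epsilon h^0+k$ solves
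$$h=KR*h+Q(h).$$
In particular $h_0\ne0$.

Under the probability with density $Z_0(h)$, the drift of $X$ gains the term $KD\mathbf e^\top h_t$, and the mean of $\mathbf e(X_t)$ is $m_*+h_t$. So $(X,Y)$ solves the nonlinear system on $(-\infty,0]$. Its laws at times $-T$, $T\ge0$, form a tight set, because $Z_0(h)\in L^2$. Admissibility, with $T\to\infty$, forces $h_0=0$. This is a contradiction.

**Feedbacks.** Here convergence is not assumed uniform, and we use a category argument of the kind found in [8]. Let $U$ be the set of positive continuous probability densities, with the supremum norm. Let $\Phi:U\to U$ be the time-one map of (1). By Duhamel's formula and parabolic smoothing, $\Phi$ is $C^1$, its derivatives are compact, and its orbits are relatively compact. Hence $\Phi^n\mu\to\nu$ in norm for every $\mu\in U$.

Each derivative $D\Phi^n(\mu)$ has dense range in the continuous functions of mean zero. To see this, take a measure that annihilates the range as terminal value, at time $n$, for the adjoint equation
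$$-\partial_tu=\tfrac12\Delta u+(\phi+KD\mathbf e^\top m_t)\cdot\nabla u+K\,\mathbf e\cdot\!\int D\mathbf e\,\nabla u\,d\mu_t .$$
Then $u(0)$ is constant. By backward uniqueness $u$ is constant on $[0,n)$, so the measure is a multiple of Lebesgue measure.

By (7), the function $\varrho=-K(z_0-L^*)^{-1}\operatorname{div}(\nu D\mathbf e^\top v)$ satisfies $\int\mathbf e\varrho=v$. It is thus an eigenfunction of $D\Phi(\nu)$ with eigenvalue $e^{z_0}$. Split each vector as $w^u+w^c$, where $w^u$ is the spectral component for the eigenvalues of modulus greater than one. In adapted norms, $D\Phi(\nu)$ expands $w^u$ by at least $\lambda_2$ and $w^c$ by at most $\lambda_1$, with $1<\lambda_1<\lambda_2$.

Consequently there is a closed ball $\mathcal B$ around $\nu$ with the following property. If two of its points differ by a vector in the open cone $\mathcal C=\{\|w^u\|>\|w^c\|\}$, then so do their images, and $\|w^u\|$ grows by at least a fixed factor greater than one. Two such orbits cannot both remain in $\mathcal B$.

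The closed sets $\{\mu:\Phi^k\mu\in\mathcal B\text{ for all }k\ge n\}$ cover $U$. By Baire's theorem, one of them has an interior point $\mu$. Choose $w$ with $D\Phi^n(\mu)w\in\mathcal C$. For small $\epsilon>0$ we have $\Phi^n(\mu+\epsilon w)-\Phi^n\mu\in\mathcal C$, while both orbits remain in $\mathcal B$ from time $n$ on. This is a contradiction. ∎

### 3.2. A Trace Inequality

The next result measures how large a causal perturbation must be to remove all the unstable zeros.

**Proposition 5.** *Let $M$ be a real symmetric $n\times n$ matrix and $T\in L^2(\mathbb R_+;\mathbb R^{n\times n})$. If $\det(zI-M-\hat T(z))\ne0$ for $\operatorname{Re}z>0$, then*
$$\int_0^\infty|T|^2dt\ge\tfrac13\operatorname{tr}M^3 .$$

*Proof.* Let $P(t)=M+\int_0^tT$, so that $\det(I-\hat P)\neq0$ for $\operatorname{Re}z>0$. Put $P_\delta=e^{-\delta t}P$. Since $P(t)=o(\sqrt t)$, we have $P_\delta'\to T$ in $L^2$ as $\delta\to0$. Moreover $\det(I-\hat P_\delta)$ is bounded away from zero on the closed half-plane, and this persists under small $L^1$ perturbations. Approximating $P_\delta$ in $H^1\cap L^1$, we may assume that $P\in C_c^\infty([0,\infty))$, that $P(0)=M$, and that the determinant has no zero in the closed half-plane.

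Now $\hat P=M/z+O(|z|^{-2})$. With the branch of the logarithm that vanishes at infinity,
$$G(z):=\log\det(I-\hat P)+\operatorname{tr}\hat P+\tfrac12\operatorname{tr}\hat P^2=-\frac{\operatorname{tr}M^3}{3z^3}+O(|z|^{-4}).$$
Cauchy's theorem for $z^2G$ on large half-discs gives
$$\int_{\mathbb R}\omega^2\operatorname{Re}G(\mathrm i\omega)\,d\omega=\frac\pi3\operatorname{tr}M^3 .$$
Applying $\log s\le s-1$ to the squared singular values gives $2\log|\det(I-\hat P)|\le|I-\hat P|^2-n$. Hence
$$2\operatorname{Re}G\le|\hat P|^2+\operatorname{Re}\operatorname{tr}\hat P^2=\tfrac12|\hat P+\hat P^*|^2 .$$
On the imaginary axis, $\hat P+\hat P^*$ is the Fourier transform of the function equal to $P(t)$ for $t>0$ and to $P(-t)^\top$ for $t<0$. This function belongs to $H^1(\mathbb R)$ because $M$ is symmetric. By Plancherel's theorem,
$$\frac{2\pi}3\operatorname{tr}M^3\le\frac12\int_{\mathbb R}\omega^2|\hat P+\hat P^*|^2d\omega=2\pi\int_0^\infty|P'|^2dt .\qquad∎$$

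*Proof of (2).* By (6),
$$(z+\tfrac12)(I-K\hat R)=zI-(KA-\tfrac12I)-K\hat S .$$
After conjugation by $A^{1/2}$, Propositions 4 and 5 apply with $M=KA-\frac12I$ and $T=KA^{1/2}SA^{-1/2}$. By (5),
$$\int_0^\infty|T|^2dt\le K^2\,\frac{1+q}2\,\mathbb E|\beta|^2 .$$
On the other hand,
$$\operatorname{tr}M^3=\frac18\sum_{k=1}^d\bigl[(K-1+Kq_k)^3+(K-1-Kq_k)^3\bigr]\ge\frac d4(K-1)^3 .$$
Together with (4), this proves (2). Since $q\le1$, the lower bound in Theorem 1(1) follows. ∎

### 3.3. Further Bounds for Feedbacks

*Proof of Theorem 1(2).* For $m\in\mathbb R^{2d}$, let $\nu_m$ be the probability density proportional to $\exp(2p+2Km\cdot\mathbf e)$. The coercive function
$$m\mapsto K|m|^2-\log\int\exp(2p+2Km\cdot\mathbf e)\,dx$$
has gradient $2K(m-m(\nu_m))$ and Hessian $2K(I-2K\operatorname{Cov}_{\nu_m}\mathbf e)$. At a minimizer, $\nu_m$ is invariant for (1), so it equals $\nu$. The Hessian is nonnegative there. Taking its trace gives $K(d-|m(\nu)|^2)\le d$. ∎

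*Proof of Theorem 1(3).* Here $m_*=0$ and $\operatorname{div}\phi=0$. The components $f_a$ of $\sqrt2\,\mathbf e$ are orthonormal in $L^2(\nu)$. Let $G_{ab}(z)=\langle f_a,(z-L)^{-1}f_b\rangle$. By (7) and an integration by parts, $G=2\hat R^\top$.

For $u=(z-L)^{-1}\sum_av_af_a$, which has mean zero, Poincaré's inequality gives
$$\operatorname{Re}(v^*Gv)=\operatorname{Re}z\,\|u\|^2+\tfrac12\|\nabla u\|^2\ge(\operatorname{Re}z+\tfrac12)\|u\|^2\ge(\operatorname{Re}z+\tfrac12)|Gv|^2 .$$
So $G$ is invertible for $\operatorname{Re}z>0$, and $\Sigma=G^{-1}-\frac12I$ has positive Hermitian part. Put $\lambda=(K-1)/2$. The matrix $(\Sigma-\lambda)(\Sigma+\lambda)^{-1}$ is a contraction, and it is invertible by Proposition 4. Thus
$$H=-\log\bigl|\det\bigl[(\Sigma-\lambda)(\Sigma+\lambda)^{-1}\bigr]\bigr|$$
is a nonnegative harmonic function on the half-plane. By its Poisson representation, $zH(z)$ is nondecreasing for real $z>0$.

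We expand $H$ as $z\to+\infty$. Since $(L+\frac12)f_a=\phi\cdot\nabla f_a=-(L^*+\frac12)f_a$, two applications of the resolvent identity give, with $w=z+\frac12$,
$$G=w^{-1}I+w^{-2}\Omega-w^{-3}\mathcal N+o(w^{-3}).$$
Here $\Omega_{ab}=\langle f_a,\phi\cdot\nabla f_b\rangle$ is antisymmetric, and $\mathcal N$ is the Gram matrix of the functions $\phi\cdot\nabla f_a$. Inverting twice, we obtain $\Sigma^{-1}=z^{-1}I+z^{-2}\Omega-z^{-3}\mathcal N+o(z^{-3})$. Therefore
$$zH(z)=2z\operatorname{tr}\operatorname{artanh}(\lambda\Sigma^{-1})=4d\lambda-\bigl(2\lambda\operatorname{tr}\mathcal N-\tfrac43d\lambda^3\bigr)z^{-2}+o(z^{-2}).$$
Monotonicity forces $\operatorname{tr}\mathcal N\ge\frac23d\lambda^2$. As $\operatorname{tr}\mathcal N=2\int|\phi|^2d\nu=4J$, the result follows. ∎

*Proof of Theorem 1(4).* Let $I_z=\int_{-\infty}^0e^{zs}dW_s$. We first show that, for real $z>0$,
$$1+\mathbb E[\beta_0I_z]\ge\frac z{z+2\,\mathbb E\beta^2}. \tag{8}$$
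By (7), the left side equals $\int w\,d\nu$, where $w=1+((z-L)^{-1}\beta)'$. Both sides of (8) are continuous under uniform convergence of the drift $\beta$, so we may take $\beta$ smooth. Then
$$zw-\tfrac12w''-(\beta w)'=z .$$
This is a resolvent equation for the Fokker–Planck operator with drift $-\beta$, so $w>0$. Divide by $w$, use $Lw/w\ge L\log w$, and integrate against $\nu$. This gives
$$z\int w^{-1}d\nu\le z+\int\beta\nu'\,dx .$$
Stationarity means $\beta=\nu'/(2\nu)+j/\nu$ for a constant $j$, and these two terms are orthogonal in $L^2(\nu)$. Hence $\int\beta\nu'\le2\mathbb E\beta^2$, and Jensen's inequality gives (8).

Now take admissible feedbacks with $K\to\infty$ and $K^{-1}\mathbb E\beta^2\to\gamma<\infty$. By (4), it suffices to prove $\gamma\ge1/4$. By (6) and Proposition 4, the matrices
$$D_K(\sigma)=\bigl(\sigma+\tfrac1{2K}\bigr)I-A-\hat S(K\sigma)$$
are invertible for $\operatorname{Re}\sigma>0$. Moreover
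$$\hat S(z)=\mathbb E\Bigl[\beta_0\,\mathbf e'(X_0)\int_{-\infty}^0e^{zs}\mathbf e'(X_s)^\top dW_s\Bigr],\qquad|\hat S(z)|^2\le\frac{\mathbb E\beta^2}{2\operatorname{Re}z}.$$
By Montel's theorem, a subsequence of $D_K$ converges locally uniformly to some $D$, with $D(\sigma)=\sigma I+O(1)$ as $\sigma\to+\infty$. By Hurwitz's theorem, $D$ is invertible throughout the half-plane.

Fix a real $\sigma>0$ and let $\tau=-K^{-3/4}$. For $s\in[\tau,0]$ we have $\|X_s-X_\tau\|_{L^2}\le CK^{-1/4}$. The part of the stochastic integral before time $\tau$ is exponentially small. Comparing both $\mathbf e'(X_s)$ and $\mathbf e'(X_0)$ with $\mathbf e'(X_\tau)$, and using that $\mathbf e'$ is bounded, we find
$$\Bigl\|\int_{-\infty}^0e^{K\sigma s}\mathbf e'(X_s)\,dW_s-\mathbf e'(X_0)I_{K\sigma}\Bigr\|_{L^2}=o(K^{-1/2}).$$
Hence $\hat S(K\sigma)=\mathbb E[\beta_0I_{K\sigma}\,\mathbf e'(X_0)\mathbf e'(X_0)^\top]+o(1)$, and $D(\sigma)$ is real and symmetric.

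The matrix $D(\sigma)$ is positive definite for large $\sigma$ and is never singular, so it is positive definite for all $\sigma>0$. By (8),
$$0<\operatorname{tr}D(\sigma)\le2\sigma-\frac{\sigma}{\sigma+2\gamma}.$$
Dividing by $\sigma$ and letting $\sigma\to0$ gives $\gamma\ge1/4$. ∎

## 4. A First Construction: An Irreversible Feedback

We prove the upper bound in Theorem 1(1), starting with $d=1$. The population is held in two antipodal wells of width $K^{-1/2}$. A weak one-way current exchanges mass between them, at rates that the interaction can barely change.

Fix a smooth function $\chi$, positive on $(-1,1)$ and zero elsewhere, with $\int\chi^2=\frac12$. For $0<\ell\le\frac14$, let $\nu_0$ be the $\pi$-periodic function equal to $\ell^{-1}\chi(x/\ell)^2$ on $[-\frac\pi2,\frac\pi2]$. The *wells* and the *cores* are the sets of points within distance $\ell$ and $\ell/2$ of $\pi\mathbb Z$, respectively. The *gaps* are the complement of the wells. For small $j>0$, set
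$$\nu=(1-2\pi j^2)\nu_0+j^2,\qquad\phi=\frac{\nu'}{2\nu}+\frac j\nu .$$
Since $m(\nu)=0$ and $\phi\nu-\frac12\nu'=j$, the density $\nu$ is invariant for (1). Its cost is
$$J=\frac18\int\frac{\nu'^2}\nu+\frac{j^2}2\int\frac1\nu\le C\ell^{-2}+\pi . \tag{9}$$

It remains to prove global convergence. Let $\mu_t$ be the density of any solution, which is classical for $t>0$. Write $B=Km_t\cdot\mathbf e'$ and $\rho=\mu_t/\nu-1$. Choosing the additive function of time suitably, we obtain a periodic primitive $F(t,\cdot)$ of $\mu_t-\nu$ such that
$$F'=\nu\rho,\qquad\partial_tF=\tfrac12\nu\rho'-j\rho-B\nu(1+\rho). \tag{10}$$
Let $\operatorname{osc}F=\max_xF-\min_xF$, which is at most $1$, and let $\mathcal O=\limsup_{t\to\infty}\operatorname{osc}F$. By integration by parts, each component of $m_t$ is at most $2\operatorname{osc}F$ in absolute value.

**Lemma 6.** *There are universal constants $c_0,C_0>0$ with the following property. Let $j\le c_0\ell^2$ and $0<P\le c_0$. If $|B(t,x)|\le P\ell^{-2}(\ell+|\sin x|)$ for all $x$ and all large $t$, then $\mathcal O\le C_0P$.*

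*Proof.* Choose a smooth periodic function $h$ such that:

* $|h|+\ell|h'|\le C$ and $\int h\nu=0$;
* $h\ge1$ outside the cores;
* $h'\le-8/\ell$ on the part of the wells outside the cores.

Since $\nu\ge c/\ell$ on the cores, the integral condition can be arranged last, by subtracting a bounded bump supported there. For a universal $C_1>0$, we then have
$$\tfrac12\nu h'-jh+2\ell^{-2}(\ell+|\sin x|)\,\nu\le C_1\nu^2 . \tag{11}$$
On the cores this follows from $\nu\ge c/\ell$. On the rest of the wells the left side is negative, by the choice of $h'$. On the gaps it is at most $Cj^2\ell^{-2}-j\le0$.

Let $\xi$ be the periodic primitive of $h\nu$ with minimum zero, so that $\xi\le C$. For $x\le y\le x+2\pi$, put $r=\int_x^y\nu$ and
$$H(t,x,y)=F(t,y)-F(t,x)-P\bigl[2C_1r(1-r)+\xi(x)+\xi(y)\bigr].$$
We have $H\le0$ when $y=x$ or $y=x+2\pi$, so a positive maximum in $(x,y)$ is interior. At such a point the first-order conditions are
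$$\rho(y)=P[2C_1(1-2r)+h(y)],\qquad\rho(x)=P[2C_1(1-2r)-h(x)].$$
The second-order conditions give
$$\rho'(y)\le P[h'-4C_1\nu](y),\qquad-\rho'(x)\le P[h'-4C_1\nu](x).$$
If $c_0$ is small, then $|\rho|\le1$ at both points. By (10) and (11), for large $t$,
$$\partial_tH\le P\sum_{x,\,y}\Bigl[\tfrac12\nu h'-2C_1\nu^2-jh+2\ell^{-2}(\ell+|\sin|)\nu\Bigr]\le-2PC_1j^4 ,$$
where the sum is over the two points. So $\max H$ decreases at a fixed rate while it is positive. Eventually $H\le0$, which gives $\operatorname{osc}F\le C_0P$. ∎

**Lemma 7.** *Fix $K$ and $\ell$. There is a function $\eta(j)$, independent of the solution and tending to zero as $j\to0$, such that*
$$\limsup_{t\to\infty}\int_{\rm gaps}|\mu_t-\nu|\le\eta(j)\,\mathcal O .$$

*Proof.* In this proof, constants may depend on $K$ and $\ell$ but not on $j$, and $\|\cdot\|$ is the norm of $L^2(\nu)$. Choose a smooth periodic $a\ge1$ with $a'\le-1$ outside the cores. Let $Z=\int a\rho^2\nu$. By (10),
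$$\dot Z=-\int(a\rho)'\nu\rho'+j\int a'\rho^2+2\int(a\rho)'B\nu(1+\rho).$$
We have $|B|\le K|m_t|\le K$, and $\nu$ is bounded below on the cores. Young's inequality therefore gives
$$\dot Z+Z\le-\tfrac12\|\rho'\|^2-j\int\rho^2dx+C_2\bigl(\|\rho\|^2+(\operatorname{osc}F)^2\bigr). \tag{12}$$

Set $\lambda=j/(2C_2)$, $\zeta=\nu/(\nu+\lambda)$ and $\Theta=\int(\zeta^2+\zeta'^2)/\nu$. Since $\nu=\lambda\zeta+\zeta\nu$, an integration by parts yields
$$\|\rho\|^2\le\lambda\int\rho^2dx+\int\zeta\rho F'\le\lambda\int\rho^2dx+\Theta^{1/2}(\operatorname{osc}F)\bigl(\|\rho\|+\|\rho'\|\bigr).$$
By Young's inequality again,
$$C_2\|\rho\|^2\le j\int\rho^2dx+\tfrac12\|\rho'\|^2+C\,\Theta\,(\operatorname{osc}F)^2 .$$
Inserting this in (12), we obtain $\limsup Z\le C(1+\Theta)\,\mathcal O^2$.

The function $\nu'^2/\nu$ is bounded uniformly in $j$ and vanishes where $\nu_0=0$. By dominated convergence,
$$\Theta\le\frac{2\pi}\lambda+\frac1{\lambda^2}\int\frac{\nu'^2}\nu\Bigl(\frac\lambda{\nu+\lambda}\Bigr)^4=o(j^{-2}).$$
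Finally $\nu=j^2$ on the gaps, so $\int_{\rm gaps}|\mu_t-\nu|\le j\sqrt{2\pi Z}$. ∎

*Proof of the upper bound in Theorem 1(1).* Take $\ell=c/\sqrt K$, with $c$ universal and so small that $\ell\le\frac14$ and $6K\ell^2\le\min(c_0,1/(2C_0))$. Then take $j\le c_0\ell^2$ with $\eta(j)\le\ell$. Integrating by parts on each well gives
$$\Bigl|\int\sin x\,d\mu_t\Bigr|\le4\ell\operatorname{osc}F+\int_{\rm gaps}|\mu_t-\nu| .$$
Suppose $\mathcal O>0$. By Lemma 7 and the bound $|\int\cos x\,d\mu_t|\le2\operatorname{osc}F$, for large $t$ we have
$$|B(t,x)|\le6K\mathcal O\,(\ell+|\sin x|).$$
Lemma 6 with $P=6K\ell^2\mathcal O$ gives $\mathcal O\le\mathcal O/2$, a contradiction. Thus every solution converges to $\nu$. The feedback is admissible, and $J\le CK$ by (9).

In dimension $d$, apply this feedback to each coordinate. Each marginal solves the one-dimensional equation, so $m_t\to0$. The full drift then converges uniformly to that of a uniformly ergodic diffusion with invariant law $\nu^{\otimes d}$. Comparing the two diffusions on $[t-T,t]$ by Girsanov's theorem, and letting $t\to\infty$ and then $T\to\infty$, gives $\mu_t\to\nu^{\otimes d}$. ∎

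## 5. A Second Construction: An Optimal Use of Memory

We now prove the upper bound in Theorem 2. Each agent stays near a private, slowly moving anchor, and its displacement is a filtered version of the force it has felt. The optimal filter is designed for small fields. To obtain global convergence, we deform it into a stiff spring as the amplitude grows, slowly on a logarithmic scale.

### 5.1. The Extremal Filter

Call $g\in L^1(\mathbb R_+)$ *stable* if $\hat g\ne1$ on $\{\operatorname{Re}z\ge0\}$. This condition is open in $L^1$.

**Lemma 8.** *For every $\delta>0$, there are $n\ge1$ and a smooth map $c:[0,1]\to\mathbb R^n$ with $c(1)=0$ such that all the kernels*
$$g_a(t)=e^{-4t}\Bigl(1+\sum_{i=1}^nc_i(a)\frac{t^i}{i!}\Bigr),\qquad a\in[0,1],$$
*are stable, and $\int_0^\infty g_0'^2\le\frac13+\delta$.*

*Proof.* With $J_1$ the Bessel function, let
$$g_*(t)=\sum_{k\ge0}\frac{(-t)^k}{k!\,(k+1)!}=\frac{J_1(2\sqrt t)}{\sqrt t}.$$
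Then $g_*(0)=1$, $|g_*|\le1$ and $1-\hat g_*(z)=e^{-1/z}$. The transform of $g_*'$ is $z(1-e^{-1/z})-1$, which belongs to the Hardy space $H^2$. Substituting $u=1/\omega$ and using Plancherel's theorem twice,
$$\int_0^\infty g_*'^2=\frac1{2\pi}\int_{\mathbb R}\frac{|e^{\mathrm iu}-1-\mathrm iu|^2}{u^4}\,du=\int_0^1(1-t)^2dt=\frac13 .$$
In particular, $M=1$ and $T=g_*'$ give equality in Proposition 5.

The kernels $e^{-st}g_*$, $s>0$, are stable. For small $s$, the squared $L^2$ norm of their derivative is less than $\frac13+\frac\delta2$. Starting from such an $s$, increase $s$ to $4$, and then interpolate linearly to $e^{-4t}$. Along this last segment the $L^1$ norm is at most $1/4$, so the whole path is stable.

By completeness of the Laguerre functions, polynomials times $e^{-4t}$ are dense in $e^{-s't}H^1(\mathbb R_+)$ for $0<s'<4$. So each kernel on the path can be approximated in $H^1\cap L^1$ by such functions with value $1$ at $t=0$. By compactness and openness, we may replace the path by a stable polygonal path with vertices of this form, ending at $e^{-4t}$. We parametrize it smoothly by stopping at each vertex. ∎

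### 5.2. The Controller

Let $d=1$ and $\kappa=K/2$, and fix $\delta$. Constants may depend on $\delta$ but not on $K$. Choose a smooth $\vartheta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,-\frac14]$ and to $1$ on $[-\frac18,\infty)$. For $y=(y_0,\bar y)\in\mathbb R\times\mathbb R^n$, set
$$a_K(r)=\vartheta\Bigl(\frac{\log r}{\log K}\Bigr),\qquad\psi(\bar y)=c\bigl(a_K(|\bar y|)\bigr)\cdot\bar y,\qquad\Psi(y)=y_0+\psi(\bar y).$$
The function $\psi$ is smooth and compactly supported, and it equals $c(0)\cdot\bar y$ for $|\bar y|\le K^{-1/4}$. For large $K$, we have $|\nabla\psi|\le C$ and $|\psi|\le CK^{-1/8}$.

Define $(\Lambda y)_i=y_{i-1}-4y_i$, with $y_{-1}=0$, and let $\iota=(1,0,\dots,0)$. The components of $e^{t\Lambda}\iota$ are $e^{-4t}t^i/i!$. The memory is the pair $(Y,v)$, and the control is given by
$$\alpha_t=v_t+\kappa\,\nabla\Psi(Y_t)\cdot\Lambda Y_t,$$
$$dY_t=\kappa\Lambda Y_t\,dt+\iota\,(dX_t-\alpha_t\,dt),\qquad dv_t=-v_t\,dt+dW'_t .$$
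This is a control with memory in the sense of Section 2.2.

Since $\partial_{y_0}\Psi=1$, the anchor $\theta_t=X_t-\Psi(Y_t)$ satisfies $d\theta_t=v_t\,dt$. Thus $(\theta,v)$ is independent of $W$. Its law converges, uniformly over tight sets of initial laws, to the product of the uniform law and $\mathcal N(0,\frac12)$. We also have $Y_t=e^{\kappa t\Lambda}Y_0+G_t+U_t$, where
$$G_t=\int_0^te^{\kappa(t-s)\Lambda}\iota\,dW_s,\qquad U_t=K\int_0^te^{\kappa(t-s)\Lambda}\iota\;m_s\cdot\mathbf e'(X_s)\,ds .$$
The vector $G_t$ is Gaussian, with $\mathbb E|G_t|^2\le C/K$.

**Proposition 9.** *For large $K$ this control is admissible, $\nu$ is uniform, and*
$$J\le\tfrac K4\bigl(\tfrac13+\delta\bigr)+C\sqrt K .$$

*Proof.* Fix a tight set of initial laws. All limits as $t\to\infty$ below are uniform over it. Let $\epsilon=\limsup_{t\to\infty}\sup|m_t|$, the supremum being over this set, and suppose that $\epsilon>0$.

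**Reduction to small amplitude.** For large $t$ we have, almost surely, $|U_t|\le C\epsilon$, and the zeroth component satisfies $|U^0_t|\le\epsilon/2+o(1)$. Put
$$X_t^\circ=\theta_t+\Psi(G_t),\qquad\Delta_t=\Psi(G_t+U_t)-\Psi(G_t).$$
Then $\mathbb E\,\mathbf e(X^\circ_t)\to0$ by independence, and $X_t-X^\circ_t-\Delta_t\to0$ in probability. Since $|\Delta_t|\le|U_t^0|+CK^{-1/8}$, we get $\epsilon\le\epsilon/2+CK^{-1/8}$. Hence
$$\epsilon\le CK^{-1/8}. \tag{13}$$

**Linearization at amplitude $\epsilon$.** Write $\xi_t\approx\tilde\xi_t$ if $\limsup_t\sup\mathbb E|\xi_t-\tilde\xi_t|\le\eta_K\epsilon$, where $\eta_K$ depends only on $K$ and $\delta$ and tends to zero as $K\to\infty$. Let $a=a_K(\epsilon)$. We claim that
$$\Delta_t\approx U^0_t+c(a)\cdot\bar U_t=K\int_0^tg_a(\kappa(t-s))\,m_s\cdot\mathbf e'(X_s)\,ds . \tag{14}$$

If $\epsilon\le K^{-1/3}$, then $a=0$. With probability at least $1-CK^{-1/3}$, both $\bar G_t$ and $\bar G_t+\bar U_t$ lie in the ball where $\psi$ is linear, and (14) is exact. On the remaining event the error is at most $C\epsilon$.

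If $\epsilon>K^{-1/3}$, replacing $G_t$ by zero changes $\Delta_t$ by at most $CK^{-1/2}\le CK^{-1/6}\epsilon$ in $L^1$. Since $|U_t|\le C\epsilon$, we then have
$$|\psi(\bar U_t)-c(a)\cdot\bar U_t|\le\frac C{\log K}\,|\bar U_t|\,\Bigl|\log\frac{|\bar U_t|}\epsilon\Bigr|\le\frac{C\epsilon}{\log K}.$$
This proves (14) in both cases.

**Closing the loop.** As $|\Delta_t|\le C\epsilon$, Taylor's formula and (13) give $m_t\approx\mathbb E[\mathbf e'(X_t)\Delta_t]$. Comparing $X$ with $\theta$, we have, for large $s\le t$,
$$\mathbb E\bigl[\mathbf e'(X_t)\mathbf e'(X_s)^\top\bigr]=\tfrac12I+O\bigl(K^{-1/8}+|t-s|\bigr).$$
Combining these facts with (14) yields
$$m_t=\kappa\int_0^tg_a(\kappa(t-s))\,m_s\,ds+r_t,$$
where $r$ is bounded and $r_t\approx0$.

By Paley–Wiener, $\delta_0-g_a$ has a convolution inverse of finite total variation. This norm is bounded uniformly in $a$, by continuity of inversion and compactness. It is unchanged by the rescaling of time. Hence $\epsilon\le C\eta_K\epsilon$, which is impossible once $K$ exceeds a threshold depending only on $\delta$.

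So $m_t\to0$ and $U_t\to0$. The triple $(\theta_t,v_t,Y_t)$ converges in law to a product measure, under which $\theta$ is uniform and $Y$ has the stationary law of $G$. Then $X=\theta+\Psi(Y)$ is uniform, so the interaction vanishes and the limit law is invariant. The control is admissible.

**The cost.** In the stationary regime, on the event $\{|\bar Y_t|<K^{-1/4}\}$,
$$\alpha_t-v_t=\kappa\int_{-\infty}^tg_0'(\kappa(t-s))\,dW_s .$$
The right side has variance $\kappa\int g_0'^2$. In general $|\alpha_t-v_t|\le CK|Y_t|$, so the complementary event contributes at most $CK^{5/2}\,\mathbb E|Y_t|^4\le C\sqrt K$ to the second moment. Finally, $v_t$ is centered, independent of $Y_t$, and has variance $\frac12$. The bound on $J$ follows from Lemma 8. ∎

In dimension $d$, use one such controller for each coordinate, with independent noises. The proof applies to each marginal and gives $m_t\to0$. The joint convergence then follows as above, and the costs add. Since $\delta$ is arbitrary, Theorem 2 is proved.

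## 6. Conclusion

For the supercritical Kuramoto model, the admissibility condition raises the value of the ergodic control problem from zero to order $dK$. When synchrony is heavily penalized, good admissible feedbacks must be irreversible, and at least on the circle memory is strictly better still. The convergence theorems of [4] concern drifts independent of the law and are unaffected. An extension of their algorithms to interacting drifts has to enforce stability, which the stationary optimality system does not detect.

We determined the sharp constant only for controls with memory. For feedbacks we obtained the order of growth, but not the limit of $V/K$. We also do not claim a matching upper bound in Theorem 1(3).
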